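# Lower bounds for the Hermite spectral method on super-Gaussian functions and their application to nonlinear filtering problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Hermite spectral method (HSM) uses a scaling factor $\alpha_N$ and a translating factor $\beta_N$, which may be retuned for each truncation mode $N$. We study how much this tuning can achieve for a nonzero function bounded by $Ce^{-p|x|^k}$, $k>2$. If $\alpha_{N+1}/\alpha_N\to1$ and $\beta_N$ is bounded, the $L^2$ truncation error of every such function satisfies $\limsup E_N^{1/N}\ge\rho_k:=\tan^{1/2}(\frac\pi4-\frac\pi{2k})$. The constant is sharp for every $k>2$. For arbitrary factors the bound holds with a smaller positive constant, and for $k$ near $2$ we construct a function for which a scaling factor with jumps beats $\rho_k$. As an application, we consider the forward Kolmogorov equation (FKE) of a Brownian state observed by a polynomial sensor of degree $k-1$. For bounded translating factors we find the asymptotically optimal scaling factor, and we show that with it the HSM converges at exactly the rate $\rho_k$. For the cubic sensor the factor is $(\sqrt2N)^{1/4}$ and the error is $(\sqrt2-1)^{N/2+o(N)}$.

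## I. Introduction

A real-time solver for nonlinear filtering (NLF) has to represent a conditional density with few coefficients. Consider the scalar model
$$dx_t=dv_t,\qquad dy_t=h(x_t)\,dt+dw_t,\tag{1.1}$$
where $v_t,w_t$ are independent standard Brownian motions. The algorithm of Yau and Yau [2] alternates between multiplying the density by an observation-dependent factor and solving the FKE
$$u_t=\tfrac12u_{xx}-\tfrac12h^2u.\tag{1.2}$$
Luo and Yau [1] solve (1.2) in a basis of scaled and translated Hermite functions. Sensors such as $h(x)=x^3$ lead them to super-Gaussian functions, which satisfy
$$|f(x)|\le Ce^{-p|x|^k}\quad(x\in\mathbb R),\qquad p>0,\quad k>2.\tag{1.3}$$
They give a guideline that selects the scaling factor from $p$ and $k$. They also note that its optimal choice is open, both for explicit functions and for solutions of differential equations. This raises the question of how good any guideline can be.

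The convergence of Hermite series has a long history. Boyd proved lower bounds for the coefficients in a fixed basis [3]. He later computed their asymptotics for model functions by steepest descent, and showed that the scaling should vary with $N$ [4]. Tang [5] proposed a rule for Gaussian type functions, and Wang and Zhang [8] obtained sharp estimates for functions analytic in a strip. For anharmonic oscillators, the scale has been chosen by trace or energy-matching conditions and tested numerically [9], [10].

The closest work is that of Hu and Yu [6], [7]. They bound the error by a spatial tail, a frequency tail and an exponentially small remainder. Balancing the tails gives an upper bound $e^{-cN}$ for $e^{-x^{2n}}$. They remark that Hardy's uncertainty principle seems to prevent their error indicator from decaying faster than geometrically. These estimates give neither a lower bound for the error nor the best $c$.

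We call a sequence $(\alpha_N,\beta_N)$ a *rule*. It may depend on the function being approximated. A rule is *steady* if $\alpha_{N+1}/\alpha_N\to1$ and $\beta_N$ is bounded. Every power law $\alpha_N\sim cN^\theta$ with a fixed center is steady. Put
$$\rho_k=\tan^{1/2}\Big(\frac\pi4-\frac\pi{2k}\Big),\qquad \alpha_N^*=(pk)^{1/k}\Big(\frac N{\cos(\pi/k)}\Big)^{\frac12-\frac1k}.\tag{1.4}$$
Our main result, Theorem 2.1, says that no steady rule converges with a geometric ratio below $\rho_k$ for even one nonzero function satisfying (1.3). It also gives a weaker bound for all rules. Theorem 2.2 shows that $\alpha_N^*$ attains $\rho_k$ on a class of entire functions. On that class it is optimal among all rules with bounded $\beta_N$. Theorem 2.3 shows that, for general functions and $k$ near $2$, the sharp bound fails without steadiness.

The lower bound adapts Bernstein's telescoping argument to spaces that are not nested. It ends with the Phragmén–Lindelöf principle, as do Morgan's uncertainty principle [11] and Vemuri's estimate of Hermite coefficients [12]. Theorem 2.2 is analogous to Andersson's optimization of a single repeated pole in rational approximation [13].

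Section II proves the lower bound and states the other two approximation theorems. Section III treats the HSM for (1.2), and section IV draws the consequences for NLF. The proofs of Theorems 2.2 and 2.3 are in appendices A and B.

## II. Generalized Hermite functions

Let $\|\cdot\|$ be the norm of $L^2(\mathbb R)$ and let $H_n$ be the $n$th Hermite function, with $\|H_n\|=1$. For $\alpha>0$ and $\beta\in\mathbb R$, set
$$H_n^{\alpha,\beta}(x)=\sqrt\alpha\,H_n(\alpha(x-\beta)),\qquad \mathcal R_N^{\alpha,\beta}=\operatorname{span}\{H_n^{\alpha,\beta}:n\le N\}.$$
For $\sigma>0$, define
$$\|g\|_{\sigma,\alpha,\beta}^2=\sum_ne^{2\sigma n}|\langle g,H_n^{\alpha,\beta}\rangle|^2,\qquad W_\sigma(x+iy)=y^2\coth\sigma-x^2\tanh\sigma .$$
We use four known properties.

1) Differentiation and multiplication by $x$ map $\mathcal R_N^{\alpha,\beta}$ into $\mathcal R_{N+1}^{\alpha,\beta}$. For $g\in\mathcal R_N^{\alpha,\beta}$,
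$$\alpha^{-2}\|g'\|^2+\alpha^2\|(x-\beta)g\|^2\le(2N+1)\|g\|^2.\tag{2.1}$$

2) Mehler's formula [14] gives $\sum_ne^{-2\sigma n}|H_n(z)|^2=C_\sigma e^{W_\sigma(z)}$ for $z\in\mathbb C$. Hence
$$|g(z)|^2\le C_\sigma\,\alpha\,\|g\|^2_{\sigma,\alpha,\beta}\;e^{\alpha^2W_\sigma(z-\beta)}.\tag{2.2}$$

3) If $g$ is entire and the integral below is finite, then by [15]
$$\|g\|_{\sigma,1,0}^2=c_\sigma\iint_{\mathbb C}|g|^2e^{-W_\sigma}\,dx\,dy.\tag{2.3}$$

4) The zeros of $H_n(\sqrt{2n}\,w)$ lie in $(-1,1)$. By the Plancherel–Rotach asymptotics [14], [16], locally uniformly in $\operatorname{Re}\eta>0$,
$$\tfrac1n\log|H_n(\sqrt{2n}\cosh\eta)|\to\operatorname{Re}\big(\eta-\tfrac12\sinh2\eta\big).\tag{2.4}$$

### A. Orthogonal projection and a lower bound

Given a rule, let $P_N$ be the orthogonal projection onto $\mathcal R_N=\mathcal R_N^{\alpha_N,\beta_N}$, and let $E_N(f)=\|f-P_Nf\|$. Put $s_k=-\log\rho_k$, so that
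$$\tanh s_k=\tan\frac\pi{2k}.$$
For $0<\phi<\pi/4$, write $\kappa=\tan\phi$ and
$$\Lambda(\phi)=\operatorname{artanh}\sqrt\kappa+\frac{2\kappa^{3/2}}{1-\kappa},\qquad S_k=\frac4{k-2}\,\Lambda\Big(\frac\pi8+\frac\pi{4k}\Big).$$

**Theorem 2.1.** *Let $f\in L^2(\mathbb R)$ be nonzero and satisfy (1.3).*

1) *For every steady rule, $\limsup_{N\to\infty}E_N(f)^{1/N}\ge\rho_k$.*
2) *For every rule, $\limsup_{N\to\infty}E_N(f)^{1/N}\ge e^{-S_k}$.*

Both $s_k$ and $S_k$ have order $1/k$ as $k\to\infty$. The proof needs a crude bound on $\alpha_N$ and an inverse theorem.

**Lemma 2.1.** *If $f\ne0$ and $E_N(f)\to0$ along a sequence of $N$, then along it $\alpha_N=O(\sqrt N)$ and $\|\partial_x^jP_Nf\|=O(N^j)$ for every $j$.*

*Proof.* There is $r>0$ such that $\|f\|_{L^2(|x-\beta|\ge r)}\ge\|f\|/2$ for all $\beta$. Thus $\|(x-\beta_N)P_Nf\|\ge r\|f\|/4$ for large $N$. Both claims follow from (2.1). ∎

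We shall combine the lemma with the inequality $\|v\|_\infty\le C_j\|v\|^{1-1/(2j)}\|\partial_x^jv\|^{1/(2j)}$. If $\|\partial_x^jv_N\|=O(N^j)$ for every $j$, and $\ell<0$, it gives
$$\|v_N\|=O(e^{\ell N})\ \Longrightarrow\ \|v_N\|_\infty\le e^{\ell N+o(N)}.\tag{2.5}$$

The inverse theorem rests on the fact that the set $\{W_\sigma\le0\}$ is a double sector, which scaling leaves unchanged. Write $\Sigma(B,\phi)=\{z:|\arg(z-B)|<\phi\}$.

**Proposition 2.1.** *Let $f\in L^2(\mathbb R)$ be nonzero, and suppose $E_N(f)=O(e^{-sN})$ for some rule and some $s>0$.*

a) *$f$ extends holomorphically to a strip around $\mathbb R$.*

b) *If the rule is steady, $B>\sup\beta_N$ and $0<\phi<\arctan(\tanh s)$, then $f$ has a bounded holomorphic extension to $\Sigma(B,\phi)$.*

c) *For any rule there is $B$ such that $f$ has a bounded holomorphic extension to $\Sigma(B,\theta\phi)$ whenever $0<\phi<\pi/4$ and $0<\theta<s/(s+\Lambda(\phi))$.*

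*Proof.* Put $f_N=P_Nf$ and $d_N=f_{N+1}-f_N$. Then $f=f_0+\sum d_N$ and $\|d_N\|=O(e^{-sN})$. By (2.5), $|d_N|\le e^{-sN+o(N)}$ on $\mathbb R$. Each $f_N$ is entire and bounded on the regions in question, so it suffices to prove uniform convergence of $\sum d_N$.

a) Lemma 2.1 and (2.2), with $\sigma=1$, give $|d_N|\le e^{CN}$ on $|\operatorname{Im}z|\le1$ for large $N$. By the three-lines theorem, $d_N$ decays geometrically on a narrower strip.

b) First, $\alpha_N=o(\sqrt N)$. Otherwise (2.2) shows that a subsequence of $f_N$ tends to zero outside a fixed interval. Then $f$ has compact support, contrary to a). Therefore
$$a:=\alpha_{N+1}/\alpha_N\to1,\qquad b:=\alpha_N(\beta_{N+1}-\beta_N)=o(\sqrt N).$$

Write $\|\cdot\|_\tau$ for $\|\cdot\|_{\tau,\alpha_N,\beta_N}$ and fix $\tau>0$. In the variable $\alpha_N(x-\beta_N)$, the function $f_{N+1}$ lies in $\mathcal R_{N+1}^{a,b}$. Apply (2.2) to it with parameter $\tau+1$, and then apply (2.3):
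$$\|f_{N+1}\|_\tau^2\le Ce^{2(\tau+1)N}\iint e^{a^2W_{\tau+1}(z-b)-W_\tau(z)}\,dx\,dy\le Ce^{2(\tau+1)N+Cb^2}.$$
The last step holds for large $N$, because $a^2W_{\tau+1}-W_\tau$ tends to a negative definite quadratic form. Hence $\|d_N\|_\tau\le e^{(\tau+1)N+o(N)}$.

Define $\sigma<s$ by $\tanh\sigma=\tan\phi$. For $\tau>\sigma$, Hölder's inequality gives
$$\|d_N\|_\sigma\le\|d_N\|^{1-\sigma/\tau}\|d_N\|_\tau^{\sigma/\tau}\le\exp\Big(N\Big[\sigma-s+\frac{\sigma(s+1)}\tau+o(1)\Big]\Big).$$
This decays geometrically if $\tau$ is large. Since $W_\sigma(z-\beta_N)\le0$ on $\Sigma(B,\phi)$, (2.2) proves b).

c) Choose $B$ with $\|f\|_{L^2(-\infty,B)}>\frac34\|f\|$, and put $b_N=\max\{\beta_N-B,0\}$. By (2.1), $\alpha_N^2b_N^2\le4N$ for large $N$. Let $\kappa=\tan\phi$ and $\tanh\sigma=\sqrt\kappa$. On $\Sigma(B,\phi)$,
$$W_\sigma(z-\beta_N)\le\max_{\xi\ge0}\big[\kappa^{3/2}\xi^2-\kappa^{1/2}(\xi-b_N)^2\big]=\frac{\kappa^{3/2}b_N^2}{1-\kappa}.$$
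Thus (2.2) gives $|d_N|\le e^{\Lambda(\phi)N+o(N)}$ there. Apply the two-constants theorem to each half of the sector. On $\Sigma(B,\theta\phi)$ it yields
$$|d_N|\le\exp\big(N[-(1-\theta)s+\theta\Lambda(\phi)+o(1)]\big),$$
which decays geometrically. ∎

*Proof of Theorem 2.1.* Suppose $E_N(f)=O(e^{-sN})$, with $s>s_k$ in case 1) or $s>S_k$ in case 2). Use part b) in the first case, and part c) with $\phi=\frac\pi8+\frac\pi{4k}$ in the second. In both cases $f$ is bounded and holomorphic in some $\Sigma(B,\phi_1)$ with $\phi_1>\pi/(2k)$.

The function $F(w)=f(B+w^{2\phi_1/\pi})$ is then bounded in the right half-plane. By (1.3) it decays faster than every exponential on the positive axis. For $A>0$, the Phragmén–Lindelöf principle, applied in the two quadrants and then in the half-plane, gives $|F(w)e^{Aw}|\le\sup|F|$. Letting $A\to\infty$ shows that $F=0$. By a), $f=0$, a contradiction. ∎

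### B. The optimal scaling factor

Let $\mathcal A_{k,p}$ be the space of entire functions such that, for every $\varepsilon>0$,
$$|f(z)|\le C_\varepsilon e^{(p+\varepsilon)|z|^k}\ \ (z\in\mathbb C),\qquad |f(x)|\le C_\varepsilon e^{-(p-\varepsilon)|x|^k}\ \ (x\in\mathbb R).\tag{2.6}$$
It contains $e^{-px^k}$ when $k$ is an even integer.

**Theorem 2.2.** *For all real $k>2$ and $p>0$, the space $\mathcal A_{k,p}$ contains nonzero functions. For each such $f$ and each rule with bounded $\beta_N$,*
$$\liminf_{N\to\infty}E_N(f)^{1/N}\ge\rho_k .$$
*Moreover, $E_N(f)^{1/N}\to\rho_k$ if and only if $\alpha_N/\alpha_N^*\to1$.*

The proof is in appendix A. Functions in $\mathcal A_{k,2p}$ satisfy (1.3), and their optimal rule is steady. Hence the constant in Theorem 2.1, part 1), is sharp for every $k$ and $p$.

### C. Scaling factors with jumps

One might expect steadiness to be a technical assumption. The next theorem, proved in appendix B, shows that it is needed.

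**Theorem 2.3.** *For every $\varepsilon>0$ there is $k_0>2$ with the following property. For $2<k<k_0$ and $p>0$, there are an even probability density $f$ satisfying (1.3) and a rule, with $\beta_N=0$ and $\alpha_N$ nondecreasing, such that*
$$\limsup_{N\to\infty}E_N(f)^{1/N}\le\varepsilon\rho_k.$$

The rule keeps $\alpha_N$ constant on long blocks and multiplies it by a fixed number between blocks. For $\varepsilon<1$, Theorem 2.1 shows that no steady rule achieves this rate for the same density.

## III. Hermite spectral method for the 1D forward Kolmogorov equation

Let $h$ be a real polynomial of degree $k-1\ge2$ with leading coefficient $\pm pk$. Put $\mathcal L=-\frac12\partial_x^2+\frac12h^2$, and let $\mathcal L_N=P_N\mathcal LP_N$ act on $\mathcal R_N$. The solution of (1.2) and its HSM approximation in the formulation of [1] are
$$u(t)=e^{-t\mathcal L}u_0,\qquad u_N(t)=e^{-t\mathcal L_N}P_Nu_0.$$

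**Theorem 3.1.** *Fix $t>0$, a nonzero $u_0\in L^2(\mathbb R)$, and a rule with bounded $\beta_N$. Then*
$$\liminf_{N\to\infty}\|u(t)-u_N(t)\|^{1/N}\ge\rho_k.$$
*The limit exists and equals $\rho_k$ if and only if $\alpha_N/\alpha_N^*\to1$. In that case, in operator norm,*
$$\|e^{-t\mathcal L}-e^{-t\mathcal L_N}P_N\|=\rho_k^{N+o(N)}.\tag{3.1}$$

We first show that the solution belongs to the class of Theorem 2.2.

**Lemma 3.1.** *For $t>0$, the operator $e^{-t\mathcal L}$ maps $L^2(\mathbb R)$ injectively into $\mathcal A_{k,p}$.*

*Proof.* The operator $\mathcal L$ has an orthonormal basis of eigenfunctions $\varphi_j$, with eigenvalues $\lambda_j\ge0$. Since $h^2\ge x^2-C$, we have $\lambda_j\ge j-C$. Let $(\lambda,\varphi)$ be one of these pairs. The bound $\|\varphi'\|^2\le2\lambda$ and the equation $\varphi''=(h^2-2\lambda)\varphi$ give
$$\|\varphi\|_\infty+|\varphi'(0)|\le C(1+\lambda)^2.$$

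Fix $0<\varepsilon<p$. Put $Y(r)=\exp((p+\varepsilon)r^k+\mu r)$, where $\mu=C_\varepsilon\sqrt{1+\lambda}$ and $C_\varepsilon\ge1$ is large. Then $Y(0)=1$, $Y'(0)\ge1$ and
$$Y''\ge\Big(\max_{|z|=r}|h(z)|^2+2\lambda\Big)Y.$$
Comparing the Volterra equations along rays gives $|\varphi(z)|\le C(1+\lambda)^2Y(|z|)$. By Young's inequality,
$$\mu r\le\varepsilon r^k+C_\varepsilon'(1+\lambda)^\nu,\qquad \nu=\frac k{2k-2}<1.$$

On the real line, $Z(x)=e^{-(p-\varepsilon)|x|^k}$ satisfies $Z''\le(h^2-2\lambda)Z$, with $h^2-2\lambda>0$, for $|x|\ge x_\lambda:=C_\varepsilon(1+\lambda)^{1/(2k-2)}$. The maximum principle gives $|\varphi(x)|\le\|\varphi\|_\infty Z(x)/Z(x_\lambda)$.

Thus $\varphi_j$ satisfies (2.6) with constants $\exp(C_\varepsilon(1+\lambda_j)^\nu)$. These constants are summable against $e^{-t\lambda_j}$. The eigenfunction expansion now proves membership in $\mathcal A_{k,p}$, as well as injectivity. ∎

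*Proof of Theorem 3.1.* We have $\|u(t)-u_N(t)\|\ge E_N(u(t))$. By Lemma 3.1 and Theorem 2.2, only the upper bound in (3.1) remains to be proved.

Assume $\alpha_N/\alpha_N^*\to1$. Fix $\rho\in(\rho_k,1)$ and $\tau>0$. Theorem 2.2 and the uniform boundedness principle give $\|(1-P_N)e^{-\tau\mathcal L}\|\le C\rho^N$. Hence
$$E_N(\varphi_j)\le Ce^{\tau\lambda_j}\rho^N\quad\text{for all }j,N.$$

Put $T=e^{-t\mathcal L}$, $T_N=e^{-t\mathcal L_N}P_N$ and $D=T-T_N$. We have $\mathcal L_N\ge0$ and
$$(\mathcal L_N-\lambda_j)P_N\varphi_j=-P_N\mathcal L(1-P_N)\varphi_j.$$
The spectral theorem therefore gives
$$\|D\varphi_j\|\le(1+t\|\mathcal LP_N\|)\,E_N(\varphi_j).$$
By (2.1), $\|\mathcal LP_N\|$ grows at most polynomially in $N$.

Choose $A$, independent of $\tau$, with $\sum_{\lambda_j>AN}e^{-t\lambda_j}=O(\rho^N)$. Let $\Pi$ project onto the $O(N)$ eigenfunctions with $\lambda_j\le AN$, and put $\Pi'=1-\Pi$. Then
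$$\|\Pi D\|=\|D\Pi\|\le e^{\tau AN+o(N)}\rho^N.$$
The min-max principle gives $\operatorname{tr}T_N\le\operatorname{tr}T$. Since $T_N\ge0$,
$$\|\Pi'T_N\Pi'\|\le\operatorname{tr}\Pi'T_N\Pi'\le\operatorname{tr}\Pi'T\Pi'+\operatorname{tr}\Pi D\Pi\le e^{\tau AN+o(N)}\rho^N.$$
The same bound follows for $D=D\Pi+\Pi D\Pi'+\Pi'D\Pi'$. Let $\tau\downarrow0$ and then $\rho\downarrow\rho_k$. ∎

## IV. Application to nonlinear filtering problems

Consider (1.1) with $h$ as in section III, an initial density $u_0\in L^2(\mathbb R)$, and sampling times $0=\tau_0<\tau_1<\cdots$. Before spatial discretization, the algorithm in [1] produces the unnormalized densities
$$u^{(1)}=e^{-\tau_1\mathcal L}u_0,\qquad u^{(i+1)}=e^{-(\tau_{i+1}-\tau_i)\mathcal L}\big[e^{(y_{\tau_i}-y_{\tau_{i-1}})h}\,u^{(i)}\big].$$

**Proposition 4.1.** *Fix $i\ge1$, any observation record, and a rule with bounded $\beta_N$. Every sequence $v_N\in\mathcal R_N$ satisfies $\|u^{(i)}-v_N\|\ge\rho_k^{N+o(N)}$. The projections $P_Nu^{(i)}$ attain this rate exactly when $\alpha_N/\alpha_N^*\to1$.*

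*Proof.* Since $\deg h<k$, multiplication by $e^{ch}$ maps $\mathcal A_{k,p}$ injectively into itself. Lemma 3.1 and induction show that $0\ne u^{(i)}\in\mathcal A_{k,p}$. Apply Theorem 2.2. ∎

The asymptotically optimal factor depends only on the leading term of the sensor, so it can be fixed off-line. By (3.1), the off-line propagator attains the same rate.

To compare with the guideline in [1, section II.B], replace its tolerance $10^{-16}$ by $e^{-A}$ and let $A\to\infty$. With $X$ the half-width of the domain, its conditions become $pX^k=\frac12\alpha^2X^2=A$ and $\alpha X\sim\sqrt{2N}$. They give
$$\alpha\sim\sqrt2\,p^{1/k}N^{1/2-1/k}.$$
The guideline therefore has the correct power of $N$.

*1) Cubic sensor.* For $h=x^3$ we have $k=4$ and $p=1/4$, so
$$\alpha_N^*=(\sqrt2N)^{1/4},\qquad\rho_4=(\sqrt2-1)^{1/2}.$$
Asymptotically, each decimal digit costs at least $5.22$ modes. The guideline gives $N^{1/4}$, which is too small by the factor $2^{1/8}$ and does not attain $\rho_4$.

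*2) Quintic sensor.* For $h=x^5$ both formulas give $(2N/\sqrt3)^{1/3}$. Here the guideline is asymptotically optimal.

## V. Conclusions

Under a steady rule, super-Gaussian decay of order $k$ limits Hermite approximation to the geometric ratio $\rho_k$. The HSM for (1.2) with a polynomial sensor of degree $k-1$ attains this ratio with the explicit factor (1.4). For general functions and $k$ near $2$, jumps in the scaling factor can improve the ratio. For no $k>2$ can any rule give supergeometric convergence.

We have not determined the best constant for arbitrary rules. Our results are asymptotic in $N$, and the upper bounds do not include the quadrature error of the on-line update.

## Appendix A. The proof of Theorem 2.2

Let $\phi\in[0,\pi/2]$ be the angle between $\zeta$ and the real axis, and define
$$U(\zeta)=-|\zeta|^k\cos(\min\{k\phi,\pi\}).$$
This function is $C^1$ on $\mathbb C$. It equals $-\operatorname{Re}\zeta^k$ on $\Omega=\{|\arg\zeta|<\pi/k\}$.

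We use the following facts from [17, chapters I and II]. Let $f\neq0$ be entire with $\log|f(z)|\le C(1+|z|^k)$. Its indicator $\chi(\phi)=\limsup_{r\to\infty}r^{-k}\log|f(re^{i\phi})|$ is $k$-trigonometrically convex, and $\log|f(re^{i\phi})|\le(\chi(\phi)+o(1))r^k$ uniformly in $\phi$. Conversely, every $2\pi$-periodic $k$-trigonometrically convex function is the indicator of such an $f$.

The function $\chi(\phi)=pU(e^{i\phi})$ satisfies $\chi''+k^2\chi\ge0$. It is therefore an indicator, and $\mathcal A_{k,p}\ne\{0\}$.

**Lemma A.1.** *Let $0\ne f\in\mathcal A_{k,p}$ and $u_R(\zeta)=(pR^k)^{-1}\log|f(\beta+R\zeta)|$. As $R\to\infty$ with $\beta$ bounded:*

a) *$u_R\le U+o(1)$ uniformly on compact sets;*

b) *$\sup_D(u_R-U)\to0$ for every closed disc $D\subset\Omega$.*

*Proof.* Since $\beta/R\to0$, we may take $\beta=0$.

a) We have $\chi\le p$ and $\chi(0),\chi(\pi)\le-p$. For $0<k\phi<\pi-\delta$, trigonometric convexity gives
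$$\chi(\phi)\le p\,\frac{\sin k\phi-\sin(k\phi+\delta)}{\sin\delta}.$$
The right side tends to $-p\cos k\phi$ as $\delta\to0$. The other quadrants are treated alike, so $\chi(\phi)\le pU(e^{i\phi})$ for all $\phi$.

b) Suppose $u_R\le U-c$ on $D$ along a sequence of $R$, with $c>0$. Choose $\phi_0\in(\frac\pi{2k},\frac\pi k)$ and $r_0$ such that
$$D\subset\Delta:=\{|\zeta|<r_0,\ |\arg\zeta|<\phi_0\}.$$
Put $\mu=\pi/(2\phi_0)<k$. Choosing first $C_2$ and then $C_1$ large, we get
$$Y(\zeta):=C_1\operatorname{Re}\zeta^\mu-C_2\operatorname{Re}\zeta^k\ge|\zeta|^k\quad\text{on }\Delta.$$

The function $v(z)=\log|f(z)|+p\operatorname{Re}z^k$ is subharmonic on $\Omega$. By the bound on $\chi$, it is at most $C_\varepsilon+\varepsilon p|z|^k$ there. Let $\varpi$ be the harmonic measure of $\partial D$ in $\Delta\setminus D$. The maximum principle gives
$$v(R\zeta)\le C_\varepsilon+pR^k\big(\varepsilon Y(\zeta)-c\,\varpi(\zeta)\big)\quad\text{on }\Delta\setminus D.$$
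Hopf's lemma in the variable $\zeta^\mu$ gives $\varpi(\xi)\ge c'\xi^\mu$ for small $\xi>0$. Take $\varepsilon<cc'/C_1$ and $\zeta=x/R$, and let $R\to\infty$. We obtain $v(x)=-\infty$ for every $x>0$, a contradiction. ∎

The error will be governed by the following function on the ellipses $\Gamma_\sigma=\{\cosh(\sigma+i\theta):\theta\in\mathbb R\}$. For $L>0$, put
$$\psi(\sigma,\theta)=L^kU(\cosh(\sigma+i\theta))-\sigma+\tfrac12\sinh2\sigma\cos2\theta,\qquad M(\sigma)=\max_\theta\psi(\sigma,\theta).$$
By symmetry it suffices to consider $0\le\theta\le\pi/2$.

**Lemma A.2.** *For $\sigma>0$ the maximizer $\theta_\sigma\in[0,\pi/2]$ is unique, and $\cosh(\sigma+i\theta_\sigma)\in\Omega$. The function $M$ is differentiable, tends to $\infty$ as $\sigma\to\infty$, and attains a minimum $m(L)<0$ on $(0,\infty)$. Moreover $m(L)\ge-s_k$, with equality exactly when $L=L_*$, where*
$$L_*^k=\tfrac2k\big(2\cos\tfrac\pi k\big)^{(k-2)/2}.$$

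*Proof.* Write $\cosh(\sigma+i\theta)=re^{i\phi}$ and $v=\cos^2\theta$. As $v$ increases, $r^2=\sinh^2\sigma+v$ increases and $\phi$ decreases. Differentiation gives
$$\partial_v\psi=\sinh2\sigma-\tfrac k2L^kr^{k-2}K(\phi),\tag{A.1}$$
where $K=-1$ for $\phi\ge\pi/k$, and
$$K(\phi)=\cosh^2\sigma\,\frac{\cos((k-1)\phi)}{\cos\phi}+\sinh^2\sigma\,\frac{\sin((k-1)\phi)}{\sin\phi}\qquad(0<\phi\le\pi/k).$$
Both quotients decrease in $\phi$. For the first, the derivative has numerator
$$-(k-2)\sin((k-1)\phi)\cos\phi-\sin((k-2)\phi)<0.$$
For the second, use that $x\cot x$ decreases on $(0,\pi)$.

Thus $r^{k-2}K$ is strictly increasing in $v$ once it is positive. So $\partial_v\psi$ is positive for $\phi\ge\pi/k$ and has at most one zero, where it changes from positive to negative. This proves the claims about $\theta_\sigma$.

Since $\psi$ is $C^1$ and the maximizer is unique, $M'(\sigma)=\partial_\sigma\psi(\sigma,\theta_\sigma)$. At $\sigma=0$ the unique maximizer is $\pi/2$, which gives $M(0)=0$ and $M'(0+)=-2$. Also $\psi(\sigma,\pi/2)\to\infty$, because $k>2$. Hence the minimum is attained and is negative.

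Finally, follow the ray $\arg w=\pi/(2k)$, writing $w=\cosh\eta$ with $\eta=\sigma+i\theta$. The ray meets every $\Gamma_\sigma$. On it $U=0$ and $\tanh\sigma\tan\theta=\tanh s_k$. Therefore
$$r\partial_r\psi=\operatorname{Re}\sinh2\eta=\sinh2\sigma\cos2\theta,$$
which has the sign of $\sigma-s_k$. So $\psi$ has its unique minimum on the ray at $(s_k,\pi/4)$, with value $-s_k$.

It follows that $m(L)\ge-s_k$, with equality exactly when (A.1) vanishes at $(s_k,\pi/4)$. At that point $K=\sinh2s_k$ and $r^2=\frac12\cosh2s_k=(2\cos\frac\pi k)^{-1}$. The condition becomes $kL^kr^{k-2}=2$, that is, $L=L_*$. ∎

*Proof of Theorem 2.2.* Put
$$n=N+1,\qquad R=(n/p)^{1/k},\qquad L_N=\frac{\sqrt{2n}}{\alpha_NR}.$$
Then $L_N\to L_*$ is equivalent to $\alpha_N/\alpha_N^*\to1$. Pass to a subsequence on which $L_N\to L\in[0,\infty]$. By Lemma A.2 it suffices to prove that $\frac1n\log E_N(f)$ tends to $m(L)$ when $0<L<\infty$, and to $0$ otherwise.

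Suppose first that $0<L<\infty$, and write $m=m(L)$. Use the variable $w$ defined by $x=\beta_N+RL_Nw$. Put $F(w)=f(x)$ and $G(w)=H_n(\sqrt{2n}\,w)$. This change of variable alters $L^2$ norms by a factor $e^{o(n)}$. By (2.4) and Lemma A.1,
$$|F/G|(\cosh(\sigma+i\theta))\le e^{n(\psi(\sigma,\theta)+o(1))},\tag{A.2}$$
locally uniformly in $\sigma>0$. Let $\sigma_0$ be the largest minimizer of $M$.

*Step 1: the upper bound.* Let $I\in\mathcal R_N$ interpolate $F$ at the zeros of $G$. By residues,
$$\frac{G(w)}{2\pi i}\oint_{\Gamma_\sigma}\frac{F(z)\,dz}{G(z)(z-w)}$$
equals $F(w)-I(w)$ inside $\Gamma_\sigma$, and $-I(w)$ outside. Fix $\varepsilon>0$. For each real $w$, use whichever of $\Gamma_{\sigma_0}$ and $\Gamma_{\sigma_0+\varepsilon}$ is farther from $w$. We obtain
$$|F(w)-I(w)|\le e^{n(M(\sigma_0+\varepsilon)+o(1))}|G(w)|+\mathbf 1_{\{|w|\ge\cosh\sigma_0\}}|F(w)|.$$
By (2.6), the last term has norm at most $e^{-n(L\cosh\sigma_0)^k+o(n)}$, and
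$$-(L\cosh\sigma_0)^k\le\psi(\sigma_0,0)\le m.$$
Letting $\varepsilon\to0$ gives $E_N(f)\le e^{nm+o(n)}$.

*Step 2: the lower bound.* Suppose $E_N(f)\le e^{\ell n}$ along a subsequence, where $\ell<m$. Let $g$ be $P_Nf$ in the variable $w$. All derivatives of $f$ lie in $L^2$, by the bound on $\chi$ and Cauchy's estimates. So Lemma 2.1 and (2.5) give $|F-g|\le e^{\ell n+o(n)}$ on $\mathbb R$. By (2.2) and (2.6), $|F-g|\le e^{Cn}$ on $\Gamma_1$.

Fix $\ell'\in(\ell,m)$. The three-circles theorem in the variable $e^\eta$, together with (2.4), gives a small $\delta>0$ such that $|(F-g)/G|\le e^{\ell'n}$ on $\Gamma_\delta$ for large $n$. Expand
$$(F/G)(\cosh\eta)=\sum_{j\in\mathbb Z}b_je^{j\eta},\qquad\operatorname{Re}\eta>0.$$
The rational function $g/G$ has its poles in $(-1,1)$ and vanishes at infinity. Its expansion therefore has only terms with $j<0$, and so
$$|b_j|\le e^{\ell'n}\qquad(j\ge0).\tag{A.3}$$
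For each fixed $\sigma>0$, (A.2) also gives
$$|b_j|\le e^{n(M(\sigma)+o(1))-j\sigma}\quad\text{uniformly in }j\in\mathbb Z.\tag{A.4}$$

Choose $\gamma>0$ with $\ell'+\gamma(\sigma_0+1)<m$. Since $M'(\sigma_0)=0$, there is $\varepsilon\in(0,1)$ with $M(\sigma_0+2\varepsilon)<m+\gamma\varepsilon$. Split the series into three parts:

- for $j<0$, use (A.4) with $\sigma=\sigma_0$;
- for $0\le j\le\gamma n$, use (A.3);
- for $j>\gamma n$, use (A.4) with $\sigma=\sigma_0+2\varepsilon$.

Summing gives $|F/G|\le e^{nm+o(n)}$ for $\sigma_0+\varepsilon/3\le\operatorname{Re}\eta\le\sigma_0+\varepsilon$.

However, $M(\sigma_0+\varepsilon/2)>m$, and this maximum is attained in $\Omega$. The region therefore contains a closed disc in $\Omega$ on which $\psi>m$. This contradicts Lemma A.1 b) and (2.4).

*Step 3: the cases $L=0$ and $L=\infty$.* Suppose $E_N(f)\le e^{\ell n}$ along a subsequence, with $\ell<0$. Let $\tilde f,\tilde g$ denote $f,P_Nf$ in the variable $\zeta=(x-\beta_N)/R$. As before, $|\tilde f-\tilde g|\le e^{\ell n+o(n)}$ on $\mathbb R$. For every $\sigma>0$, (2.2) gives
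$$\tfrac1n\log|\tilde g(\zeta)|\le\sigma+L_N^{-2}W_\sigma(\zeta)+o(1).\tag{A.5}$$

If $L=0$, take a closed disc $D\subset\Omega$, centered on the real axis, on which $|U|<|\ell|/2$. By (A.5), $u_R-U\le\ell/2+o(1)$ on its real diameter. This function is subharmonic and at most $o(1)$ on $D$. The two-constants theorem bounds it by a negative constant on a smaller disc, contrary to Lemma A.1 b).

If $L=\infty$, then (A.5) gives $|\tilde g|\le e^{o(n)}$ on compact sets. Thus $|\tilde f-\tilde g|\le e^{nr^k+o(n)}$ on $|\zeta|\le r$. The two-constants theorem gives
$$|\tilde f-\tilde g|\le e^{n(c\ell+r^k)+o(n)}\quad\text{on }|\zeta|\le r/2,$$
with an absolute constant $c>0$. For small $r$ it follows that $u_R\le o(1)$ there. This contradicts Lemma A.1 b), because $U>0$ for $\frac\pi{2k}<\arg\zeta<\frac\pi k$. ∎

## Appendix B. The proof of Theorem 2.3

We build $f$ as an infinite product. Each factor is a polynomial times a Gaussian, and is also very close to a polynomial of much lower degree. This lets us change the scale abruptly at little cost. The factors come from a Padé-type approximation of $e^z$.

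**Lemma B.1.** *For integers $d\ge2$ and $J\ge16$ there is a polynomial*
$$A(z)=1+\sum_{i=d}^{2d-1}A_i\frac{z^i}{i!},\qquad |A_i|\le(8/\sqrt J)^i,$$
*such that $e^zA(z)=\sum_m\omega(m)z^m/m!$, where $0\le\omega(m)\le1$ for $m\le Jd$, $\omega(m)=0$ for $Jd<m\le(J+1)d$, and $|\omega(m)|\le4^m$ for all $m$.*

*Proof.* Put $n=Jd$ and
$$\omega(m)=1-\binom{n+d}{2d-1}^{-1}\sum_{r=0}^{m-1}\binom r{d-1}\binom{n+d-1-r}{d-1},$$
where binomial coefficients are read as polynomials in their upper entry. Then $\omega$ is a polynomial of degree at most $2d-1$.

The summand vanishes for $r<d-1$ and for $n<r<n+d$. It is positive for $d-1\le r\le n$, and these terms sum to $\binom{n+d}{2d-1}$ by Vandermonde's identity. For $r\ge n+d$ its modulus is $\binom r{d-1}\binom{r-n-1}{d-1}\le4^r$. This proves the claims on $\omega$, and shows that $\omega(m)=1$ for $m<d$.

For $m<2d$,
$$0\le1-\omega(m)\le\frac{\binom{2d-1}d\binom n{d-1}}{\binom{n+d}{2d-1}}=\frac{\binom{2d-1}d^2}{\binom{n+d}d}\le\Big(\frac{16}J\Big)^d.$$
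Define $A(z)=e^{-z}\sum\omega(m)z^m/m!$. Its coefficient $A_i$ is the $i$th forward difference of $\omega$ at $0$. This vanishes for $1\le i<d$ and for $i\ge2d$. For $d\le i<2d$ its modulus is at most $2^i(16/J)^d\le(8/\sqrt J)^i$. ∎

*Proof of Theorem 2.3.* Put
$$J=\Big\lfloor\Big(\tfrac23\log\tfrac1{k-2}\Big)^{1/2}\Big\rfloor,\qquad \delta=J^{4(1-2/k)}-1,\qquad q=\frac{32\delta}{\sqrt J}.$$
As $k\downarrow2$, we have $J\to\infty$, $\delta\sim2(k-2)\log J$ and $\rho_k^2\sim\pi(k-2)/8$. Hence $q/\rho_k^2\to0$ and $\log(1/\delta)\sim\frac32J^2$. For $k$ close to $2$ we therefore have
$$2q\le\varepsilon^2\rho_k^2,\qquad(16\delta)^{J+1}\le q^{J+1/2},\qquad q^{-2/J^3}\le2.\tag{B.1}$$

*Step 1: the function.* For $j\ge0$ set
$$d_j=J^{4j+4},\qquad l_j=J\sum_{i<j}d_i\le\frac{2d_j}{J^3},\qquad a_j=(1+\delta)^j,\qquad z_j=\delta a_jx^2.$$
Let $A^{(j)}$ and $\omega_j$ be given by Lemma B.1 with $d=d_j$, and put $B^{(j)}(z)=\sum_{m\le Jd_j}\omega_j(m)z^m/m!$. Define
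$$g_0=e^{-x^2},\qquad g_{j+1}=g_j\,e^{-z_j}B^{(j)}(z_j).$$
Each factor lies in $(0,1]$, so $g_j$ decreases to an even function $f\ge0$. Moreover $g_j=Q_j(x^2)e^{-a_jx^2}$, where $\deg Q_j\le l_j$. The coefficients of $Q_j(y)$ are nonnegative and at most those of $e^{a_jy}$.

With $u=a_jx^2$, we have $\|u^re^{-u}/r!\|^2\le\Gamma(r+\frac12)/r!\le\sqrt\pi$ for every integer $r\ge0$. Hence, for $m\ge l_j$,
$$\Big\|\frac{z_j^m}{m!}\,g_j\Big\|\le2\delta^m\sum_{i\le l_j}\binom{m+i}i\le4(4\delta)^m.$$
So for $i\ge d_j$, the term of index $i$ in $g_jA^{(j)}(z_j)$ has norm at most $4q^i$. Lemma B.1 and (B.1) also give
$$\|g_jA^{(j)}(z_j)-g_{j+1}\|\le\sum_{m>(J+1)d_j}4(16\delta)^m\le q^{(J+1/2)d_j}.\tag{B.2}$$
Thus $\|g_{j+1}-g_j\|\le6q^{d_j}$ and $\|f-g_j\|\le7q^{d_j}$. Taking $j=0$ shows that $f\ne0$.

*Step 2: the rule.* Let $M=\lfloor N/2\rfloor$. Choose $j$ with $l_j\le M<l_{j+1}$, and set $\alpha_N=\sqrt{2a_j}$ and $\beta_N=0$.

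Keep the terms of $g_jA^{(j)}(z_j)$ with index $i\le M-l_j$. Their sum lies in $\mathcal R_N$. Every discarded term has
$$i\ge\max\{d_j,M-l_j\}\ge M(1-2J^{-3}).$$
Also $M\le(J+\frac12)d_j\le d_{j+1}$. Combining this with (B.1), (B.2) and the bound on $\|f-g_{j+1}\|$, we get
$$E_N(f)\le13\,q^{M(1-2J^{-3})}\le13\,(2q)^M.$$
Therefore $\limsup E_N(f)^{1/N}\le\sqrt{2q}\le\varepsilon\rho_k$.

*Step 3: the decay.* For $z\ge0$ we have $e^{-z}B^{(j)}(z)\le2^{Jd_j}e^{-z/2}$. Hence
$$f(x)\le e^{-Jd_j}\quad\text{for }|x|\ge x_j:=\Big(\frac{4Jd_j}{\delta a_j}\Big)^{1/2}.$$
The definition of $\delta$ gives $(x_{j+1}/x_j)^k=J^4$. So $Jd_j=p'x_{j+1}^k$ for a constant $p'>0$ independent of $j$. It follows that $f(x)\le e^{-p'|x|^k}$ for $|x|\ge x_0$.

A dilation of $f$ and of the rule changes $p'$ to $p$, and a constant factor makes $f$ a probability density. Neither operation changes the convergence rate. ∎
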